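\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal Design Size for Physics Based Surrogate Models in Bayesian Uncertainty Quantification involving Elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies how many solutions of a linear elliptic equation must be stored to build a surrogate forward map for Bayesian inference. The estimate of Galaviz, Christen and Capella needs a design that covers the parameter set, whose size can be exponential in a power of the inverse accuracy. We replace covering by linear approximation of the bilinear forms, in a weak norm where holomorphy is not available. If linear combinations of $r$ forms approximate the family with error $O(r^{-s})$, $s\ge 1/2$, then $n$ stored solutions give an error at most $\exp(-(1-o(1))\sqrt{2s\ell\log n})$ in the forward map and in the posterior. Here $\ell$ depends only on the ellipticity ratio. For symmetric forms the forward bound is optimal, including the constant $2s\ell$. Examples in Electrical Impedance Tomography show that the order $\sqrt{\log n}$ and the threshold $s=1/2$ are also sharp for scalar PDEs.
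\end{abstract}

\section{Introduction}

Sampling the posterior distribution of an inverse problem takes many evaluations of the forward map. When each evaluation solves a Partial Differential Equation (PDE), one usually computes $n$ solutions in advance, called snapshots, and combines them during the sampling. The forward error passes to the posterior \cite{Stuart,Sprungk}, so the central question is how this error decreases with $n$. Three kinds of answer are relevant here.

Covering estimates need the fewest assumptions. Galaviz, Christen and Capella \cite{GCC} assume a continuity estimate for the bilinear form, with a modulus $G$ that may be as weak as the $L^4$ distance between conductivities (see also \cite{BDN}). Their surrogate is a convex combination of nearby snapshots. If every parameter has design points within $G$-distance $\epsilon$, they prove an error $O(\epsilon)$ for the solution and the posterior. They identify the size of the design as an obstacle in high dimension. In one of our examples, every convex combination of $n$ snapshots has a worst-case error larger than a power of $1/\log n$.

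Holomorphy estimates apply to reduced basis methods \cite{RHP,MPL}, whose greedy designs inherit the decay of the Kolmogorov widths of the solution set \cite{Binev,DPW}. Cohen and DeVore \cite{CD} proved that a bounded holomorphic map sends a compact set with widths $O(n^{-s})$, $s>1$, to a set with widths $O(n^{-t})$ for every $t<s-1$. Li and Zhang \cite{LZ} recently reached every $t<s$, for all $s>0$. For diffusion equations these theorems require approximation of the coefficients in $L^\infty$. They do not cover the setting of \cite{GCC}, where the coefficients need not be compact in $L^\infty$.

Rank-counting estimates compare the convergence of an iterative solver with the growth of the rank of its iterates \cite{KU,BC}. They apply to coercive operators that range over a finite-dimensional space. Approximations in a weak norm, however, need not be coercive or uniformly bounded.

In this paper we keep the weak setting of \cite{GCC} and ask only that linear combinations of $r$ fixed forms approximate the family with error $O(r^{-s})$. Theorem~\ref{thm:main} shows that, for $s\ge1/2$, accuracy $\epsilon$ is reached with
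\begin{equation}\label{eq:intro}
\log n=(1+o(1))\,\frac{\log^2(1/\epsilon)}{2s\ell},
\end{equation}
where $\ell$ is defined in \eqref{eq:q}. The dimension of the parameter does not enter. The design can be greedy or, for the mean error and the posterior, a plain sample from the prior. The greedy design also retains the bound of \cite{GCC} up to a constant. For symmetric forms, no method based on $n$ stored functions improves the leading constant in \eqref{eq:intro}. In particular, the algebraic rates of \cite{CD,LZ} are false in this setting. For $s<1/2$, even the order in \eqref{eq:intro} fails in general.

If the approximating forms have the same ellipticity bounds as the original ones, \eqref{eq:intro} holds for every $s>0$. In that special case, the rank count of \cite{KU} applied to Chebyshev iteration already gives the order $\log^2(1/\epsilon)$, with twice our constant. Our contributions are the removal of this ellipticity requirement, the exact constant and the exact threshold.

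The proof borrows several ideas. The Galerkin coefficients and the greedy design are those of the reduced basis method, and the comparison of contraction with rank growth follows \cite{KU,BC}. Spectral truncation \cite{AKLV} and the use of a multiplicative norm in place of the rank \cite{Kim} have precedents in entanglement estimates. We construct our truncation from the optimal design theorem of Kiefer and Wolfowitz \cite{KW}.

Section~\ref{sec:general} fixes the notation. Section~\ref{sec:main} describes the surrogate and the designs, and proves the estimates for the forward map and the posterior. Section~\ref{sec:examples} gives four examples that establish sharpness. Section~\ref{sec:discussion} discusses limitations and open questions.

\section{General setting and notations}\label{sec:general}

We consider the regression model
\[
y=\mathcal H(u_\theta)+\text{noise},\qquad \text{noise}\sim N(0,\sigma^2I_m).
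\]
The parameter $\theta$ lies in a measurable space $\Theta$ with a prior probability $\nu$. The space $V$ is a real separable Hilbert space, and $\mathcal H:V\to\R^m$ is linear and bounded. The forward map sends $\theta$ to the solution $u_\theta\in V$ of
\[
\mathcal A_\theta(u_\theta,v)=\mathcal L(v)\quad\text{for every }v\in V,
\]
where $\mathcal A_\theta(u,v)$ is bilinear in $(u,v)$ and measurable in $\theta$. We write $\mathcal A_\theta(u,v)=\langle A_\theta u,v\rangle$ and $\mathcal L(v)=\langle f,v\rangle$ with $f\ne0$, so that $A_\theta u_\theta=f$.

The letter $K$ denotes positive constants that may change from line to line. In Section~\ref{sec:main} they depend only on $\|f\|$ and on the numbers $c,\Lambda,s,M$ introduced next.

\section{Main results}\label{sec:main}

\subsection{Surrogate Model Method}

Our framework has three ingredients.

First, the problem is uniformly elliptic. Fix $0<c<\Lambda$ and call an operator $B$ \emph{admissible} if $\|B\|\le\Lambda$ and $\langle Bv,v\rangle\ge c\|v\|^2$ for all $v$. In the \emph{symmetric case}, admissibility also includes $B=B^*$. We assume that every $A_\theta$ is admissible, so $\|u_\theta\|\le U:=\|f\|/c$. We set
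\begin{equation}\label{eq:q}
q=\frac{\sqrt\Lambda-\sqrt c}{\sqrt\Lambda+\sqrt c}\ \text{ in the symmetric case},\qquad
q=\sqrt{1-\frac{c^2}{\Lambda^2}}\ \text{ otherwise},\qquad \ell=\log\frac1q .
\end{equation}

Second, we compare operators only through their action on solutions, using the seminorm
\[
\|B\|_*=\sup_{\theta\in\Theta}\|Bu_\theta\| .
\]
The hypothesis of \cite{GCC} is $\|(A_\theta-A_{\theta'})u\|\le CG(\theta,\theta')F(u)$, with $C_F=\sup_\theta F(u_\theta)<\infty$. It implies
\begin{equation}\label{eq:G}
\|A_\theta-A_{\theta'}\|_*\le CC_F\,G(\theta,\theta').
\end{equation}
Let $\epsilon_n$ be the infimum of $\sup_\theta\min_iG(\theta,\theta_i)$ over all $\theta_1,\dots,\theta_n\in\Theta$. With $n$ snapshots and coercivity constant $c$, the error bound of \cite{GCC} is at best $CC_F\epsilon_n/c$.

Third, we replace the covering requirement by the following one.

\begin{definition}\label{def:width}
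The family $(A_\theta)$ has the \emph{width property of order $s>0$} if there is $M>0$ such that, for every integer $r\ge1$, some linear space of bounded operators of dimension at most $r$ contains operators $B_{r,\theta}$ with
\[
\|A_\theta-B_{r,\theta}\|_*\le Mr^{-s}\quad\text{for every }\theta\in\Theta .
\]
If all $B_{r,\theta}$ can be chosen admissible, we speak of the \emph{admissible width property}.
\end{definition}

By \eqref{eq:G}, a covering rate $\epsilon_r=O(r^{-s})$ implies the admissible width property. The converse fails, as Proposition~\ref{prop:eit} shows.

\subsection{Surrogate model's coefficients computation}

Given $\theta_1,\theta_2,\ldots\in\Theta$, put $V_0=\{0\}$ and
\[
V_i=\operatorname{span}\{u_{\theta_1},\dots,u_{\theta_i}\},\qquad d_i=\dist(u_{\theta_i},V_{i-1}).
\]

\begin{definition}
The surrogate for the design $\{\theta_1,\dots,\theta_n\}$ is $\hat u_\theta=\sum_{k}\alpha_k(\theta)u_{\theta_k}$, where
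\begin{equation}\label{eq:galerkin}
\sum_{k=1}^n\mathcal A_\theta(u_{\theta_k},u_{\theta_i})\,\alpha_k(\theta)=\mathcal L(u_{\theta_i}),\qquad i=1,\dots,n.
\end{equation}
\end{definition}

Thus $\hat u_\theta$ is the Galerkin solution in $V_n$, and the coefficients may be negative. C\'ea's lemma gives
\begin{equation}\label{eq:cea}
\|u_\theta-\hat u_\theta\|\le(\Lambda/c)\dist(u_\theta,V_n),
\end{equation}
and the same holds for the Galerkin solution in any closed subspace. Both $u_\theta$ and $\hat u_\theta$ are limits of Richardson iterations, and the projection onto $V_n$ is given by the Gram--Schmidt process. Hence they are jointly measurable in $\theta$ and the design.

\subsection{Design construction}

\begin{definition}
A design is \emph{random} if its points are independent with law $\nu$. It is \emph{greedy} if $R_i(\theta_{i+1})\ge\frac12\sup_\theta R_i(\theta)$ for each $i\ge0$, where $R_i(\theta)$ is the residual $\|f-A_\theta\hat u_\theta\|$ of the Galerkin solution in $V_i$.
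\end{definition}

By \eqref{eq:cea}, $c\dist(u_\theta,V_i)\le R_i(\theta)\le(\Lambda^2/c)\dist(u_\theta,V_i)$. Continue a greedy design of $n$ points by one more step. Then $d_{i+1}\ge\frac{c^2}{2\Lambda^2}\sup_\theta\dist(u_\theta,V_n)$ for $0\le i\le n$, and so
\begin{equation}\label{eq:greedy}
\sup_\theta\|u_\theta-\hat u_\theta\|\le2(\Lambda/c)^3\min_{1\le i\le n+1}d_i .
\end{equation}
For a random design, $\E d_{i+1}^2=\E\int\dist(u_\theta,V_i)^2d\nu$ does not increase with $i$. Therefore
\begin{equation}\label{eq:random}
\E\int\|u_\theta-\hat u_\theta\|^2d\nu\le\frac{(\Lambda/c)^2}{n+1}\,\E\sum_{i=1}^{n+1}d_i^2 .
\end{equation}
In both cases it suffices to bound the mean of $d_i^2$ for an arbitrary finite sequence of parameters.

\subsection{Error Estimates}

Fix a finite nonempty set $T\subset\Theta$. We measure the complexity of a family indexed by $T$ with a factorization norm.

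\begin{definition}
A family $(X_\theta)_{\theta\in T}$ of bounded operators between Hilbert spaces has \emph{size at most $h$} if there are finitely many operators $Z_l$ and real numbers $a_l(\theta)$ such that, for all $\theta$ and $v$,
\[
X_\theta=\sum_la_l(\theta)Z_l,\qquad\sum_la_l(\theta)^2\le1,\qquad\sum_l\|Z_lv\|^2\le h^2\|v\|^2 .
\]
Vectors in $V$ are regarded as operators from $\R$ to $V$.
\end{definition}

A constant family has size at most its norm.

\begin{lemma}\label{lem:size}
If $(X_\theta)$ and $(X'_\theta)$ have sizes at most $h$ and $h'$, then $(X_\theta X'_\theta)$ has size at most $hh'$ and $(X_\theta+X'_\theta)$ has size at most $h+h'$, whenever they are defined.
\end{lemma}

\begin{proof}
For the product, use the operators $Z_lZ'_{k}$ and the coefficients $a_la'_{k}$. For the sum we may assume $h,h'>0$. With $t=h/(h+h')$, use the operators $Z_l/\sqrt t$, $Z'_k/\sqrt{1-t}$ and the coefficients $\sqrt t\,a_l$, $\sqrt{1-t}\,a'_k$. Then $h^2/t+h'^2/(1-t)=(h+h')^2$.
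\end{proof}

The next lemma is a form of the theorem of \cite{KW}. We recall its short proof.

\begin{lemma}\label{lem:KW}
Let $(X_\theta)_{\theta\in T}$ lie in a vector space of dimension at most $r$. There are weights $w_\tau\ge0$ with $\sum_{\tau\in T}w_\tau\le r$, and numbers $a_\tau(\theta)$ with $\sum_\tau a_\tau(\theta)^2\le1$, such that $X_\theta=\sum_\tau a_\tau(\theta)\sqrt{w_\tau}\,X_\tau$ for all $\theta\in T$.
\end{lemma}

\begin{proof}
We may identify the span of the family with $\R^d$, $1\le d\le r$. Choose a probability vector $(p_\tau)$ that maximizes the determinant of $\Sigma=\sum_\tau p_\tau X_\tau X_\tau^\top$. The derivative of $\log\det((1-t)\Sigma+tX_\theta X_\theta^\top)$ at $t=0$ is nonpositive, which means $X_\theta^\top\Sigma^{-1}X_\theta\le d$. Take $w_\tau=dp_\tau$ and $a_\tau(\theta)=\sqrt{p_\tau/d}\;X_\tau^\top\Sigma^{-1}X_\theta$.
\end{proof}

In the next two lemmas we assume:
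\begin{quote}
(W) The width property holds with $s\ge1/2$, or the admissible width property holds with $s>0$.
\end{quote}
The following step is the main one. It produces a subspace, close to all the solutions, on which weak approximation controls the size of the exact operators. Coercivity is kept because we only compress these operators.

\begin{lemma}\label{lem:cut}
Assume (W). Let $n\ge2$, $|T|\le n$, $J=\lceil\log_2n\rceil$, $r\ge1$ an integer and $\eta=Mr^{-s}$. There are a closed subspace $Y\subset V$, with orthogonal projection $\Pi$, and operators $\tilde A_\theta=\Pi\tilde A_\theta\Pi$, $\theta\in T$, admissible on $Y$, such that:
\begin{enumerate}
\item[(a)] the family $(\tilde A_\theta)$ has size at most $4(J+1)^{3/2}\Lambda\sqrt r$;
\item[(b)] the solution $\tilde u_\theta\in Y$ of $\tilde A_\theta\tilde u_\theta=\Pi f$ satisfies $\|u_\theta-\tilde u_\theta\|\le\eta/c$.
\end{enumerate}
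\end{lemma}

\begin{proof}
Under the admissible width property take $Y=V$ and $\tilde A_\theta=B_{r,\theta}$. Lemma~\ref{lem:KW} bounds the size by $\Lambda\sqrt r$, and (b) follows from $B_{r,\theta}(\tilde u_\theta-u_\theta)=(A_\theta-B_{r,\theta})u_\theta$.

Now let $s\ge1/2$. For $\theta\in T$, put $B^k_\theta=B_{2^kr,\theta}$ if $0\le k<J$, and $B^J_\theta=A_\theta$. Since $|T|\le2^J$, for every $0\le k\le J$ the family $(B^k_\theta)$ spans at most $2^kr$ dimensions, and $\|A_\theta-B^k_\theta\|_*\le2^{-k/2}\eta$.

Apply Lemma~\ref{lem:KW} to $(B^0_\theta)$ and to $(B^k_\theta-B^{k-1}_\theta)$ for $1\le k\le J$. Call the weights $w_{k,\tau}$ and the coefficients $a_{k,\tau}(\theta)$, and define
\[
Z_{0,\tau}=\sqrt{w_{0,\tau}}\,(B^0_\tau-A_\tau),\qquad Z_{k,\tau}=\sqrt{w_{k,\tau}}\,(B^k_\tau-B^{k-1}_\tau).
\]
Summing the differences gives
\begin{equation}\label{eq:decomp}
A_\theta=\sum_\tau a_{0,\tau}(\theta)\sqrt{w_{0,\tau}}\,A_\tau+\sum_{k=0}^J\sum_\tau a_{k,\tau}(\theta)Z_{k,\tau}.
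\end{equation}
For each solution $u_\theta$ we have $\sum_\tau\|Z_{0,\tau}u_\theta\|^2\le r\eta^2$ and, for $k\ge1$,
\[
\sum_\tau\|Z_{k,\tau}u_\theta\|^2\le\tfrac32\,2^kr\cdot(1+\sqrt2)^2\,2^{-k}\eta^2\le9r\eta^2 .
\]
Hence the bounded nonnegative operator $Q=\sum_{k,\tau}Z_{k,\tau}^*Z_{k,\tau}$ satisfies $\langle Qu_\theta,u_\theta\rangle\le9(J+1)r\eta^2$.

Let $t=9(J+1)r\Lambda^2$, let $\Pi$ be the spectral projection of $Q$ for $[0,t]$, let $Y$ be its range, and put $\tilde A_\theta=\Pi A_\theta\Pi$. These operators are admissible on $Y$. Moreover,
\[
\|u_\theta-\Pi u_\theta\|^2\le t^{-1}\langle Qu_\theta,u_\theta\rangle\le\eta^2/\Lambda^2,
\]
so C\'ea's lemma gives (b). For each $k$ and $v\in V$,
\[
\sum_\tau\|\Pi Z_{k,\tau}\Pi v\|^2\le\langle Q\Pi v,\Pi v\rangle\le t\|v\|^2 .
\]
By \eqref{eq:decomp} and Lemma~\ref{lem:size}, the size of $(\tilde A_\theta)$ is at most $\Lambda\sqrt r+(J+1)\sqrt t$. This proves (a).
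\end{proof}

We now run a nested Chebyshev iteration, increasing $r$ as the error decreases. The iteration is used only in the proof.

\begin{lemma}\label{lem:seq}
Assume (W). For every $n\ge2$ and all $\theta_1,\dots,\theta_n\in\Theta$,
\[
\Big(\frac1n\sum_{i=1}^nd_i^2\Big)^{1/2}\le\exp\Big(-\sqrt{2s\ell\log n}+K(\log n)^{1/4}\Big).
\]
\end{lemma}

\begin{proof}
Since $d_i\le U$, we may take $n$ large. Let $T=\{\theta_1,\dots,\theta_n\}$ and
\[
k_*=\sqrt{\frac{2s\log n}{\ell}},\qquad p=\lceil\sqrt{k_*}\,\rceil,\qquad N=\lfloor k_*/p\rfloor-1,\qquad k=pN,\qquad\gamma=4q^p .
\]
Then $k_*-2p\le k\le k_*-p$, $1\le N\le p$ and $\gamma\le1$.

There are numbers $t_1,\dots,t_p\ge c$ such that
\begin{equation}\label{eq:cheb}
\Big\|\prod_{l=1}^p(I-t_l^{-1}B)\Big\|\le2q^p=\gamma/2
\end{equation}
for every admissible $B$ on any Hilbert space. In the symmetric case, take the zeros of the Chebyshev polynomial of degree $p$ for $[c,\Lambda]$. Normalized to equal $1$ at the origin, this polynomial is bounded by $2/(q^p+q^{-p})$ on $[c,\Lambda]$. Otherwise take $t_l=\Lambda^2/c$, for which each factor has norm at most $q$.

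We construct families $(v^j_\theta)_{\theta\in T}$, $0\le j\le N$, with
\begin{equation}\label{eq:induct}
\|u_\theta-v^j_\theta\|\le U\gamma^j .
\end{equation}
Start with $v^0_\theta=0$. At stage $j\ge1$, let $r_j$ be the least positive integer with $Mr_j^{-s}\le cU\gamma^j/3$. Since $\log(1/\gamma)\le p\ell$,
\[
\log r_j\le K+jp\ell/s .
\]
Apply Lemma~\ref{lem:cut} with $r=r_j$. Starting from $\Pi v^{j-1}_\theta$, perform the steps
\[
v\longmapsto v+t_l^{-1}(\Pi f-\tilde A_\theta v),\qquad l=1,\dots,p,
\]
and call the result $v^j_\theta$. All iterates lie in $Y$. By \eqref{eq:cheb} and $\Pi\tilde u_\theta=\tilde u_\theta$,
\[
\|u_\theta-v^j_\theta\|\le\|u_\theta-\tilde u_\theta\|+\frac\gamma2\|\tilde u_\theta-v^{j-1}_\theta\|
\le\frac{U\gamma^j}3+\frac\gamma2\Big(\frac{U\gamma^j}3+U\gamma^{j-1}\Big)\le U\gamma^j .
\]
This proves \eqref{eq:induct}.

Next we bound the sizes. Applying $\Pi$ does not increase the size. Write $\beta_j=4(J+1)^{3/2}\Lambda\sqrt{r_j}$. By Lemma~\ref{lem:size}, one step of stage $j$ changes a size bound $h$ into $(1+\beta_j/c)h+U$. Thus it multiplies $h+U$ by at most $2+\beta_j/c$. It follows that $(v^N_\theta)$ has size at most a number $h>0$ with
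\begin{align*}
2\log(h/U)&\le\sum_{j=1}^Np\,(\log r_j+K\log\log n)
\le\frac\ell{2s}\,k(k+p)+Kk\log\log n\\
&\le\log n-\frac\ell{2s}\,k_*p+Kk_*\log\log n .
\end{align*}
Here we used $k(k+p)\le k_*^2-k_*p$. Since $p/\log\log n\to\infty$, we obtain $h/\sqrt n\le Ue^{-\ell k_*}$ for large $n$.

Finally, write $v^N_\theta=\sum_la_l(\theta)z_l$ with $\sum_la_l(\theta)^2\le1$ and $\sum_l\|z_l\|^2\le h^2$. Let $\phi_i$ be the Gram--Schmidt vectors of the snapshots, with $\phi_i=0$ if $d_i=0$. Then
\[
d_i=\langle u_{\theta_i},\phi_i\rangle\le U\gamma^N+\Big(\sum_l\langle z_l,\phi_i\rangle^2\Big)^{1/2}.
\]
The inequalities of Minkowski and Bessel give
\[
\Big(\frac1n\sum_id_i^2\Big)^{1/2}\le U\gamma^N+\frac h{\sqrt n}\le Ue^{-\ell k_*}\big(4^pe^{2p\ell}+1\big).
\]
As $\ell k_*=\sqrt{2s\ell\log n}$ and $p\le K(\log n)^{1/4}$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (W). There is a constant $K$, depending only on $c,\Lambda,s,M$ and $\|f\|$, such that the following hold for every $n\ge2$, with
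\[
\mathcal E_n=\exp\Big(-\sqrt{2s\ell\log n}+K(\log n)^{1/4}\Big).
\]
\begin{enumerate}
\item[(a)] Every greedy design of $n$ points satisfies $\sup_\theta\|u_\theta-\hat u_\theta\|\le\mathcal E_n$.
\item[(b)] For every prior $\nu$, a random design of $n$ points satisfies $\E\int\|u_\theta-\hat u_\theta\|^2d\nu\le\mathcal E_n^2$.
\end{enumerate}
Moreover, under \eqref{eq:G} and without (W), every greedy design of $n$ points satisfies
\begin{equation}\label{eq:cover}
\sup_\theta\|u_\theta-\hat u_\theta\|\le4(\Lambda/c)^3\,CC_F\,\epsilon_n/c .
\end{equation}
\end{theorem}

\begin{proof}
Items (a) and (b) follow from \eqref{eq:greedy}, \eqref{eq:random} and Lemma~\ref{lem:seq} for $n+1$ points, after enlarging $K$.

For \eqref{eq:cover}, let $\epsilon>\epsilon_n$ and choose $n$ centers that cover $\Theta$ within $G$-distance $\epsilon$. Two greedy points $\theta_i,\theta_k$ with $i<k\le n+1$ share a center $\tau$. The identity $A_\theta(u_\theta-u_\tau)=(A_\tau-A_\theta)u_\tau$ and \eqref{eq:G} show that both snapshots are within $CC_F\epsilon/c$ of $u_\tau$. Hence $d_k\le2CC_F\epsilon/c$, and we conclude by \eqref{eq:greedy}.
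\end{proof}

\subsection{Existence and consistency of the posterior distribution}

Let $\varphi$ be the density of $N(0,\sigma^2I_m)$. The likelihoods $L_\theta(y)=\varphi(y-\mathcal Hu_\theta)$ and $\hat L_\theta(y)=\varphi(y-\mathcal H\hat u_\theta)$ are positive, bounded and measurable in $\theta$. Hence $P_Y(y)=\int L_\theta(y)\,d\nu$ and $\hat P_Y(y)=\int\hat L_\theta(y)\,d\nu$ are positive and finite, and the posteriors $P_{\Theta\mid Y}$ and $\hat P_{\Theta\mid Y}$ exist. A standard stability argument \cite{Stuart,Sprungk} transfers Theorem~\ref{thm:main} to them. The total variation distance is taken to be half the $L^1$ distance.

\begin{proposition}\label{prop:post}
Assume (W). For a greedy design of $n\ge2$ points,
\[
\|P_{\Theta\mid Y}-\hat P_{\Theta\mid Y}\|_{TV}\le\frac{\varphi(0)\|\mathcal H\|}{\sigma P_Y(y)}\,\mathcal E_n\ \text{ for every }y,\qquad
\int\|P_{\Theta\mid Y}-\hat P_{\Theta\mid Y}\|_{TV}\,P_Y(y)\,dy\le\frac{\|\mathcal H\|}\sigma\,\mathcal E_n .
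\]
For a random design, both bounds hold in expectation over the design.
\end{proposition}

\begin{proof}
For each $y$,
\[
\frac12\int\Big|\frac{L_\theta}{P_Y}-\frac{\hat L_\theta}{\hat P_Y}\Big|d\nu
\le\frac{\int|L_\theta-\hat L_\theta|\,d\nu+|P_Y-\hat P_Y|}{2P_Y}
\le\frac1{P_Y}\int|L_\theta-\hat L_\theta|\,d\nu .
\]
The derivative of $\varphi$ in any unit direction is bounded by $\varphi(0)/\sigma$ and has $L^1$ norm at most $1/\sigma$. With $\Delta_\theta=\|\mathcal H\|\,\|u_\theta-\hat u_\theta\|/\sigma$, this gives $|L_\theta-\hat L_\theta|\le\varphi(0)\Delta_\theta$ and $\int|L_\theta-\hat L_\theta|\,dy\le\Delta_\theta$. Integrate in $\theta$ and apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Algorithm implementation}

With a random design, the preprocessing draws $n$ parameters from the prior and solves the $n$ equations independently. It requires neither $G$ nor the operators $B_{r,\theta}$. An evaluation of the surrogate solves \eqref{eq:galerkin} and returns $\sum_k\alpha_k(\theta)\mathcal Hu_{\theta_k}$. For equal $n$, this costs more than the explicit weights of \cite{GCC}. The gain proved here is in the number of PDE solves and stored solutions.

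\section{Examples}\label{sec:examples}

Any surrogate that is a linear combination of $n$ stored functions has worst-case error at least the Kolmogorov width
\[
W_n=\inf_{\dim X\le n}\ \sup_{\theta\in\Theta}\dist(u_\theta,X).
\]
All examples below are symmetric, and $K$ now depends only on $s,c,\Lambda$. We bound $W_n$ from below by a standard orthogonality argument.

\begin{lemma}\label{lem:low}
Let $x$ be a bounded random vector in a Hilbert space and let $\phi_1,\dots,\phi_N$ be orthonormal. Suppose that $\E\langle x,\phi_i\rangle\langle x,\phi_k\rangle=0$ for $i\ne k$ and $\E\langle x,\phi_i\rangle^2\ge a^2/N$ for all $i$. Then $\E\dist(x,X)^2\ge a^2/2$ for every subspace $X$ with $\dim X\le N/2$.
\end{lemma}

\begin{proof}
The space $\operatorname{span}\{\phi_i\}\cap X^\perp$ has dimension at least $N/2$, and each unit vector $\psi$ in it satisfies $\E\langle x,\psi\rangle^2\ge a^2/N$. Sum over an orthonormal basis of this space.
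\end{proof}

\subsection{EIT problem on a disk}

We use the Electrical Impedance Tomography (EIT) model of \cite{GCC} on the unit disk $\Omega$, with boundary current $x_1$:
\[
\operatorname{div}(\lambda\nabla u)=0\ \text{ in }\Omega,\qquad\lambda\,\partial_{\mathbf n}u=x_1\ \text{ on }\partial\Omega,\qquad1\le\lambda\le1+\rho .
\]
Here $\rho>0$ is fixed and the parameter is $\lambda$ itself. The space $V$ consists of the $H^1(\Omega)$ functions with zero boundary mean, normed by $\|\nabla v\|_{L^2}$. We have $\mathcal A_\lambda(u,v)=\int_\Omega\lambda\nabla u\cdot\nabla v$ and $\mathcal L(v)=\int_\Omega\partial_1v$, so $c=1$ and $\Lambda=1+\rho$.

\subsubsection*{Explicit exact solutions}

We call $\lambda$ \emph{layered} if it depends only on $x_1$. In that case $\nabla u_\lambda=(1/\lambda,0)$. For a set of layered conductivities, H\"older's inequality gives
\[
\|A_\lambda-A_{\lambda'}\|_*\le|\Omega|^{1/4}\|\lambda-\lambda'\|_{L^4}\quad\text{for all bounded }\lambda,\lambda' .
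\]
The hypothesis of \cite{GCC} holds with their choice $G=\|\lambda-\lambda'\|_{L^4}$, $F(u)=\|\nabla u\|_{L^4}$, and the width property can be checked in $L^4$. Also, $\dist(u_\lambda,X)\ge\dist_{L^2}(1/\lambda,\partial_1X)$, so Lemma~\ref{lem:low} may be applied to $1/\lambda$ in $L^2(\Omega)$.

We write
\[
\lambda=\bar\lambda(1-\kappa b),\qquad\bar\lambda=1+\rho/2,\qquad\kappa=\frac\rho{2+\rho}=\frac{2q}{1+q^2},\qquad|b|\le1 .
\]
A \emph{strip of area $\omega$ with $D$ signs} is a vertical strip of $\Omega$ of area $\omega\le1$, cut into $2^D$ vertical strips of equal area labelled by $z\in\{-1,1\}^D$. We regard a function of $z$ as a function on $\Omega$ that vanishes outside the strip. With $z^I=\prod_{i\in I}z_i$, the functions $\omega^{-1/2}z^I$, $I\subset\{1,\dots,D\}$, are orthonormal in $L^2(\Omega)$.

\subsection{Comparison with convex surrogates}

\begin{proposition}\label{prop:eit}
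For every $s>0$ there is a set of layered conductivities with the admissible width property of order $s$ such that, for all large $n$:
\begin{enumerate}
\item[(a)] every surrogate with values in the convex hull of $n$ snapshots has worst-case error at least $K^{-1}(\log n)^{-2s}$;
\item[(b)] $W_n\ge\exp(-K\sqrt{\log n})$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $j\ge1$ take a strip $S_j$ of area $\omega_j=2^{-4sj}$ with $2^j$ signs. Let $E_j$ be spanned by $z_1,\dots,z_{2^j}$ and by all functions of $z_1,\dots,z_j$, so $\dim E_j\le2^{j+1}$. Our set consists of all $b$ with $|b|\le1$ that belong to some $E_j$. The constants and $E_1,\dots,E_J$ span at most $2^{J+2}$ dimensions. For $j>J$, replacing $b\in E_j$ by $0$ changes $\lambda$ by at most $\rho\,2^{-sJ}$ in $L^4$. This gives the admissible width property.

(a) Write $1/\lambda=m_0+m_1g$, where $m_0+m_1=1$ and $m_0-m_1=1/(1+\rho)$. Then $|g|\le1$, and $g=b$ wherever $b=\pm1$. Let $g_1,\dots,g_n$ correspond to the snapshots. Let $\xi\in E_j$ be a function of $z_1,\dots,z_j$ whose $2^j$ values are independent random signs. By Hoeffding's inequality, the average of $\xi g_i$ over $S_j$ exceeds $1/2$ with probability at most $\exp(-2^j/8)$. If $n<\exp(2^j/8)$, some $\xi$ makes all these averages at most $1/2$. For every convex combination $g$ of the $g_i$, the average of $\xi(\xi-g)$ is then at least $1/2$. The error at $b=\xi$ is therefore at least $m_1\omega_j^{1/2}/2$. Choose the least such $j$.

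(b) Let $I$ be a uniformly random $j$-element subset of $\{1,\dots,2^j\}$, and put $b=j^{-1}\sum_{i\in I}z_i$. On $S_j$ we have $1/\lambda=\bar\lambda^{-1}\sum_{k\ge0}\kappa^kb^k$. In the basis $(z^{I'})$, this function has no component along any $j$-element set $I'\ne I$. Every $b^k$ has nonnegative coefficients, so the term $k=j$ shows that the coefficient of $z^I$ is at least
\[
\bar\lambda^{-1}\kappa^j\,j!/j^j\ge\bar\lambda^{-1}(\kappa/e)^j .
\]
Lemma~\ref{lem:low} applies with $a=\omega_j^{1/2}\bar\lambda^{-1}(\kappa/e)^j\ge e^{-Kj}$ and $N=\binom{2^j}j\ge2^{j^2/2}$, for $j\ge4$. Take $j=\lceil\sqrt{2\log_2(2n)}\,\rceil$.
\end{proof}

On this family the surrogate of \cite{GCC} needs $\exp(K^{-1}\epsilon^{-1/(2s)})$ snapshots, whatever the design. Theorem~\ref{thm:main} needs $\exp(O(\log^2(1/\epsilon)))$, and this order of the exponent is optimal.

\subsection{The threshold $s=1/2$}

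\begin{proposition}\label{prop:half}
For every $0<s<1/2$ there is a set of layered conductivities with the width property of order $s$ such that
\[
W_n\ge\exp\big(-K(\log n)^{(2s+1)/(2s+3)}\big)\quad\text{for all large }n .
\]
\end{proposition}

The exponent is less than $1/2$. Hence no bound of the form $\exp(-\sqrt{\log n}/K)$ holds for this family.

\begin{proof}
Let $\beta=1+2/(2s+1)$. For $j\ge1$ put $D=4\lceil j^\beta\rceil$ and $\alpha=\pi/(4j)$. On a strip of area $\omega_j$ with $D$ signs, consider
\[
b_\xi(z)=\cos\Big(\alpha\sum_{i=1}^D\xi_iz_i\Big),\qquad\xi\in\{-1,1\}^D .
\]
Our set is the union of these families over $j$. We use the expansion
\begin{equation}\label{eq:walsh}
\exp\Big(\mathrm it\sum_i\xi_iz_i\Big)=\sum_I(\cos t)^{D-|I|}(\mathrm i\sin t)^{|I|}\,\xi^Iz^I .
\end{equation}

We first check the width property. Bonami's inequality \cite{Bonami} states that a polynomial of degree $i$ on the cube satisfies $\|P\|_4\le3^{i/2}\|P\|_2$ for the uniform probability. By \eqref{eq:walsh}, the part of $b_\xi$ of degree $i$ thus has $L^4$ norm at most $(\sqrt3\alpha)^i(eD/i)^{i/2}$ on the cube. Here and below, terms with $i=0$ equal $1$.

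For $0\le r<2^D$, let $k$ be the largest integer with $\sum_{i<k}\binom Di\le r$. Then $r+1\le\sum_{i\le k}\binom Di\le(eD/l)^l$ for $k\le l\le D$. Keep the parts of degree less than $k$, which lie in a fixed space of dimension at most $r$. The $L^4$ error $\delta$ on the cube satisfies
\[
(r+1)^s\delta\le\sum_{i=0}^D(\sqrt3\alpha)^i\Big(\frac{eD}i\Big)^{i(s+1/2)}
=\sum_{i=0}^D\Big(\frac{e\zeta}i\Big)^{i(s+1/2)}\le(D+1)e^{\zeta(s+1/2)},
\]
where $\zeta=D(\sqrt3\alpha)^{2/(2s+1)}\le Kj$. For $r\ge2^D$ there is no error. Thus $\delta\le e^{K_0j}(r+1)^{-s}$ for all $r\ge0$, with a constant $K_0>0$. Choose $\omega_j^{1/4}=e^{-K_0j}2^{-sj}$. Given $r\ge1$, assign $\lfloor2^{-j}r\rfloor$ dimensions to the $j$-th family and one to the constants. The total is at most $r+1$, and the error in $L^4(\Omega)$ is at most $\rho\,r^{-s}$. This proves the width property.

For the lower bound, we use the Poisson kernel
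\[
\frac1{1-\kappa\cos t}=\frac1{\sqrt{1-\kappa^2}}\sum_{k\in\mathbb Z}q^{|k|}e^{\mathrm ikt}.
\]
By \eqref{eq:walsh}, for $|I|=D/2$ the coefficient of $z^I$ in $1/\lambda$ is
\[
\frac{(-1)^{D/4}\,\xi^I}{\bar\lambda\sqrt{1-\kappa^2}}\sum_{k\in\mathbb Z}q^{|k|}(\cos k\alpha\,\sin k\alpha)^{D/2}.
\]
Since $D/2$ is even, all terms of the sum are nonnegative, and the term $k=j$ equals $q^j2^{-D/2}$. For uniform $\xi$, the signs $\xi^I$ are orthogonal. Lemma~\ref{lem:low} applies with $N=\binom D{D/2}\ge2^D/(D+1)$ and
\[
a^2=\frac{\omega_jq^{2j}}{\bar\lambda^2(D+1)}\ge e^{-Kj}.
\]
For large $j$ we have $N/2\ge\exp(j^\beta)$. Take $j=\lceil(\log n)^{1/\beta}\rceil$.
\end{proof}

\subsection{Optimality of the constant}

The last two examples are abstract coercive problems. Put $\mu=(\sqrt\Lambda+\sqrt c)^2/4$, so that $\mu(1-q)^2=c$ and $\mu(1+q)^2=\Lambda$. For any operator $S$ with $\|S\|\le1$, the operator
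\[
A[S]=\mu\big((1+q^2)I-q(S+S^*)\big)
\]
is symmetric and admissible.

\begin{proposition}\label{prop:const}
For all $0<c<\Lambda$ and $s>0$ there are a symmetric family with the admissible width property of order $s$, and a prior $\nu$, such that every subspace $X$ of dimension at most $n$ satisfies
\[
\Big(\int\dist(u_\theta,X)^2d\nu\Big)^{1/2}\ge K^{-1}\exp\big(-\sqrt{2s\ell\log n}\big).
\]
\end{proposition}

\begin{proof}
Let $m_i=\lceil q^{-i/s}\rceil$ and $\Theta=\prod_{i\ge1}\{1,\dots,m_i\}$, with the uniform product measure $\nu$. Let $V$ have an orthonormal basis $(e_w)$ indexed by the finite initial words of elements of $\Theta$, including the empty word. Define an isometry by $S_\theta e_w=e_{w\theta_i}$ for words $w$ of length $i-1$. Take $f=\mu e_\emptyset$ and
\[
A_\theta=A[S_\theta]=\mu(I-qS_\theta^*)(I-qS_\theta).
\]
Since $S_\theta^*e_\emptyset=0$, the solution is $u_\theta=\sum_{i\ge0}q^ie_{\theta_1\cdots\theta_i}$.

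Let $P_k$ project onto the words of length less than $k$. The operator $S_\theta P_k$ is a sum of $k$ operators, the $i$-th of which depends only on $\theta_i$. So the admissible operators $A[S_\theta P_k]$ span at most $1+\sum_{i\le k}m_i\le Kq^{-k/s}$ dimensions. Using $(I-P_k)S_\theta^*=S_\theta^*(I-P_{k+1})$, we get
\[
\|A_\theta-A[S_\theta P_k]\|_*\le2\mu q\,\sup_{\theta'}\|(I-P_k)u_{\theta'}\|\le Kq^k .
\]
This is the admissible width property.

Apply Lemma~\ref{lem:low} to the words of length $k$, with $a=q^k$ and $N=m_1\cdots m_k\ge\exp(\ell k^2/(2s))$. The choice $k=\lceil\sqrt{2s\log(2n)/\ell}\,\rceil$ gives $N\ge2n$ and proves the claim.
\end{proof}

Thus, in the symmetric case, items (a) and (b) of Theorem~\ref{thm:main} are both sharp up to the term $K(\log n)^{1/4}$ in the exponent.

\subsection{Logarithmic decay below $s=1/4$}

For small $s$, the exponential design sizes of the covering approach cannot be avoided in general. The construction uses almost orthogonal vectors, as in the classical estimates for the widths of octahedra \cite{Kashin}.

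\begin{proposition}\label{prop:log}
For all $0<c<\Lambda$ and $0<s<1/4$ there is a symmetric family with the width property of order $s$ such that $W_n\ge(\log n)^{-K}$ for all large $n$.
\end{proposition}

\begin{proof}
Let $\beta=1/(2s)-1>1$, $n_0=1$ and $n_i=\lceil\exp(\beta^i)\rceil$ for $i\ge1$. Then $n_in_{i+1}\le Kn_i^{1/(2s)}$. We first build one block for each $j\ge1$, with parameter $\theta\in\{1,\dots,N\}$, where $N=n_j$.

For every $r\ge1$ there are unit vectors $w_r(\theta)\in\R^r$ with
\[
|\langle w_r(\theta),w_r(\theta')\rangle|\le2\sqrt{(\log N)/r}\quad\text{for }\theta\ne\theta' .
\]
Indeed, for normalized random sign vectors each pair fails with probability at most $2N^{-2}$, by Hoeffding's inequality. In $H_j=\bigoplus_{i=0}^j\R^{n_i}$, define a unit vector $x_i(\theta)$ in the $i$-th summand as follows: $x_0=1$, $x_i=w_{n_i}$ for $0<i<j$, and $x_j(\theta)$ is the $\theta$-th basis vector. Put
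\[
S_\theta=\sum_{i<j}x_{i+1}(\theta)x_i(\theta)^\top,\qquad T_{i,\theta}=x_{i+1}(\theta)x_i(\theta)^\top+x_i(\theta)x_{i+1}(\theta)^\top .
\]
The block has operator $A[S_\theta]$ and right-hand side $\mu(1+q^2)a_jx_0$, where $a_j=(4\beta)^{-j}$. The Neumann series gives $u_\theta=a_j\sum_it_ix_i(\theta)$, with $t_i$ independent of $\theta$, $\sum_it_i^2\le K$ and $t_j\ge(q/2)^j$. In particular, the $N$ solutions are linearly independent.

Fix $i<j$. The operators $T_{i,\theta}$ span at most $n_in_{i+1}$ dimensions. For $1\le r<n_in_{i+1}$, linear independence lets us define
\[
B_\theta u_{\theta'}=\langle w_r(\theta),w_r(\theta')\rangle\,T_{i,\theta'}u_{\theta'},
\]
with $B_\theta=0$ on the orthogonal complement of the solutions. These operators are linear in $w_r(\theta)$, so they span at most $r$ dimensions. We have $B_\theta u_\theta=T_{i,\theta}u_\theta$ and, for $\theta'\ne\theta$,
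\[
\|T_{i,\theta}u_{\theta'}\|+\|B_\theta u_{\theta'}\|\le Ka_j\sqrt{\log N}\,\big(n_i^{-1/2}+r^{-1/2}\big)\le Ka_j\beta^{j/2}r^{-s}.
\]
For $r=0$ use the zero operator. So for every $r\ge0$, a space of dimension at most $r$ approximates $(T_{i,\theta})$ in $\|\cdot\|_*$ within $Ka_j\beta^{j/2}(r+1)^{-s}$.

Now take the direct sum of the blocks, with the product of their parameter sets. Assign $\lfloor r/(j2^j)\rfloor$ dimensions to each pair $(j,i)$ and one to the identity. The total is at most $r+1$, and the error is at most
\[
K\sum_{j\ge1}j\,a_j\beta^{j/2}(j2^j)^s\,r^{-s}\le Kr^{-s}.
\]
This proves the width property. Lemma~\ref{lem:low}, applied to the last summand of $H_j$, gives $W_n\ge a_j(q/2)^j/\sqrt2\ge e^{-Kj}$ whenever $2n\le\exp(\beta^j)$. Choose the least such $j$.
\end{proof}

\section{Discussion}\label{sec:discussion}

A design does not have to cover the parameter set. Linear approximability of the bilinear forms, tested only on solutions, reduces its size from exponential to quasi-polynomial in the inverse accuracy. For symmetric problems with $s\ge1/2$, Theorem~\ref{thm:main} and Proposition~\ref{prop:const} determine the leading term of the logarithm of the worst-case design size. Independent samples from the prior attain it in mean square.

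The results have three limitations. They concern the worst case over a class of problems, and particular families can do better. With one or two parameters, as in the experiments of \cite{GCC}, the covering bound \eqref{eq:cover} is the stronger of our two estimates. Next, the lower bounds concern the forward map in $V$, and we do not claim that Proposition~\ref{prop:post} is optimal for a fixed observation operator. Finally, the snapshots are assumed exact, and we have not carried out numerical tests.

Two questions remain open. \emph{The intermediate range:} for $1/4\le s<1/2$, Proposition~\ref{prop:half} rules out the rate of Theorem~\ref{thm:main}, but we do not know whether quasi-polynomial designs suffice. \emph{The constant for scalar equations:} Proposition~\ref{prop:eit} gives the optimal order for EIT, whereas the exact constant is attained here only by an abstract coercive family.

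\end{document}
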